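\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\signstar}{\mathrm{sign}^*}
\newcommand{\prop}[1]{\mathrm{prop}[#1]}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ellabs}{\ell_{\mathrm{abs}}}
\renewcommand{\emptyset}{\varnothing}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}

\title{Short Proofs for the Lov\'asz Hinge via\\ Opposite Labels and Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
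The Lov\'asz hinge is a convex surrogate for making $k$ binary predictions whose errors are scored together by a polymatroid.
Finocchiaro, Frongillo, and Nueve proved that it is consistent for this task only when the polymatroid is modular, and that it instead solves a variant in which one may abstain on any set of coordinates.
We give short, self-contained proofs of both results.
Inconsistency follows from asking where the origin is linked when the label is $y$ or $-y$ with equal probability.
The embedding of the abstain problem and the calibration of its links both follow from one inequality: the Lov\'asz hinge is at least the average abstain loss of a thresholded prediction.
This inequality also gives a linear regret bound with constant $2k$ for all polymatroids.
\end{abstract}

\noindent\textbf{Keywords:} Lov\'asz Hinge, Calibration, Abstention, Submodularity, Surrogate Regret Bounds

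\section{Introduction}

In tasks such as image segmentation, a learner makes $k$ binary predictions and pays $f(S)$, where $S$ is the set of predictions it gets wrong.
When $f$ is submodular, the Lov\'asz hinge of \citet{yu2015} offers a convex surrogate in only $k$ dimensions.
One would like this surrogate to be consistent, so that minimizing it and applying a link function also minimizes the original loss.

The main theorem of \citet[Theorem 16]{ffn2025} is that no link achieves this unless $f$ is modular, in which case the sign link does.
They also show that the Lov\'asz hinge embeds a \emph{structured abstain problem} (their Theorem 12), and give a family of links calibrated for that problem for all polymatroids at once (Theorem 26).
Further results treat label-dependent polymatroids (Theorem 18) and tightness of the embedding (Theorem 27).
That paper extends \citet{ffw2019} and \citet{ffn2022}.

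Their proof of inconsistency begins with the embedding.
It triangulates the hypercube and uses subgradients to show that optimal sets meet the hypercube in unions of faces.
It then compares the mean of $f$ with $f([k])/2$, perturbs the uniform distribution by an amount depending on $f$, and reflects the result.
The links require a further study of the faces near a given point.
Altogether, Theorems 12, 16, 18 and 26 rest on sixteen lemmas and propositions and two general theorems of the embedding framework \citep{ffw2024}.

We replace these arguments with two observations.
First, thresholding a surrogate prediction at a uniformly random level gives an abstaining prediction whose average loss is at most the surrogate loss.
This yields the embedding (\S~\ref{sec:embedding}) and the calibrated links (\S~\ref{sec:link}).
Second, when the label is $y$ or $-y$ with equal probability, the expected surrogate loss is convex and even, so the origin minimizes it.
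The origin must therefore link to a prediction that is optimal for all these distributions, which forces $f$ to be modular (\S~\ref{sec:symmetric}).
This proof of the main theorem uses no lemma, and can be read directly after the definitions.
Pairs of labels also handle the label-dependent case, now for $k\geq 2$ rather than $k\geq 3$ (\S~\ref{sec:nonsymmetric}), and tightness (\S~\ref{sec:tightness}).
Two of the original statements need a small correction of wording, which we give in \S~\ref{app:wording}.

Several ingredients are borrowed.
Random thresholding is a standard way to read the Lov\'asz extension \citep{lovasz1983,bach2013}, and its signed form underlies the extension of bisubmodular functions due to \citet{qi1988}.
On the hypercube, our Lemma~\ref{lem:threshold} is an integral form of the affine decomposition of \citet{ffn2025}.
The abstain loss and the links are theirs.
They also pair opposite labels inside sums over the uniform distribution; the step taken here is to use each pair as a distribution in its own right.
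Linear regret bounds are known for all consistent polyhedral surrogates, with constants depending on the loss \citep{fw2021}, and \citet{rta2018} give an explicit one for $f(S)=\min(|S|,1)$.

\section{Background}

We use the setting of \citet{ffn2025}.

\subsection{Notation}

Let $[k]=\{1,\ldots,k\}$ and $S^c=[k]\setminus S$.
Labels lie in $\Y=\{-1,1\}^k$, abstaining predictions in $\V=\{-1,0,1\}^k$, and surrogate predictions in $\reals^k$.
We write $\odot$ for the coordinatewise product, $\ones$ for the all-ones vector, $u_+$ for the positive part of $u$, and $\bar u$ for $u$ with each coordinate clipped to $[-1,1]$.
Sets of indices are abbreviated as in $\{u<c\}=\{i\in[k]\mid u_i<c\}$.
We take $\sign(0)=0$, while $\signstar:\reals^k\to\Y$ is any map agreeing with $\sign$ on nonzero coordinates.

\subsection{Polymatroids and the Lov\'asz hinge}

A \emph{polymatroid} is an increasing function $f:2^{[k]}\to\reals_+$ with $f(\emptyset)=0$ which is \emph{submodular}:
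\[
f(S)+f(T)\geq f(S\cup T)+f(S\cap T)\qquad\text{for all } S,T\subseteq[k]~.
\]
It is \emph{modular} if equality always holds, that is, if $f(S)=\sum_{i\in S}w_i$ for some $w\in\reals^k_+$.
For a permutation $\pi$ of $[k]$, let $A^\pi_i=\{\pi_1,\ldots,\pi_i\}$ and define $s^\pi\in\reals^k_+$ by $s^\pi_{\pi_i}=f(A^\pi_i)-f(A^\pi_{i-1})$.
The \emph{Lov\'asz extension} of $f$ is $F(x)=\max_\pi\langle s^\pi,x\rangle$.

Fix a polymatroid $f_y$ for each $y\in\Y$, with Lov\'asz extension $F_y$.
In the \emph{symmetric case}, all $f_y$ equal a single $f$.
For $r\in\Y$, $v\in\V$ and $u\in\reals^k$, the structured binary classification loss, the structured abstain loss, and the Lov\'asz hinge are
\begin{align*}
\ell(r,y)&=f_y(\{r\odot y<0\})~,\\
\ellabs(v,y)&=f_y(\{v\odot y<0\})+f_y(\{v\odot y\leq 0\})~,\\
L(u,y)&=F_y\bigl((\ones-u\odot y)_+\bigr)~.
\end{align*}
An abstention $v_i=0$ thus counts as correct in the first term of $\ellabs$ and as wrong in the second.
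The function $L(\cdot,y)$ is convex and continuous, being a finite maximum of nonnegative combinations of hinge losses.

\subsection{Calibration and embeddings}

For any loss $G$ and distribution $p$ on $\Y$, write $G(a;p)=\E_{Y\sim p}G(a,Y)$.
Let $\prop{G}(p)$ be the set of minimizers of $G(\cdot;p)$, and let $\Reg_G(a;p)=G(a;p)-\inf_{a'}G(a';p)$ be the regret.

\begin{definition}[Calibration]
Let $g$ be a loss with a finite prediction set $\R$, and let $\psi:\reals^k\to\R$ be a link.
We call $(L,\psi)$ \emph{calibrated} for $g$ if every $p$ satisfies
\[
\inf\{\Reg_L(u;p)\mid \psi(u)\notin\prop{g}(p)\}>0~.
\]
\end{definition}

Calibration is equivalent to statistical consistency for finite label and prediction sets \citep{ra2016}, and it is the form in which \citet{ffn2025} prove their results.
Two facts are immediate from the definition.
A calibrated link maps $\prop{L}(p)$ into $\prop{g}(p)$.
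In the other direction, since $\R$ is finite, a bound $\Reg_g(\psi(u);p)\leq C\,\Reg_L(u;p)$ for all $u$ and $p$ implies calibration.

\begin{definition}[Embedding]
Let $g$ be a loss with a finite prediction set $\R\subseteq\reals^k$.
We say $L$ \emph{embeds} $g$ if $L=g$ on $\R\times\Y$ and $\prop{g}(p)=\prop{L}(p)\cap\R$ for every $p$.
The embedding is \emph{tight} if no proper subset of $\R$ meets $\prop{g}(p)$ for every $p$.
\end{definition}

This is the definition of \citet{ffw2024}, with the embedding map taken to be the inclusion of $\R$ in $\reals^k$.

\section{Embedding the structured abstain problem by thresholding}\label{sec:embedding}

We start from the classical integral form of the Lov\'asz extension \citep{lovasz1983,bach2013}, and include its proof for completeness.

\begin{lemma}\label{lem:integral}
For any polymatroid $f$ and $x\in\reals^k_+$, we have $F(x)=\int_0^\infty f(\{x>t\})\,dt$.
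\end{lemma}
\begin{proof}
If $\pi_i\in S$, submodularity gives $s^\pi_{\pi_i}\leq f(S\cap A^\pi_i)-f(S\cap A^\pi_{i-1})$.
Summing, $\sum_{j\in S}s^\pi_j\leq f(S)$, with equality when $S$ is one of the $A^\pi_i$.
Hence
\[
\langle s^\pi,x\rangle=\int_0^\infty\sum_{j\in\{x>t\}}s^\pi_j\,dt\leq\int_0^\infty f(\{x>t\})\,dt~,
\]
with equality when $\pi$ sorts $x$ in decreasing order.
\end{proof}

For $t\in[0,1)$, define the thresholding map $\rho_t:\reals^k\to\V$ by
\[
\rho_t(u)_i=\begin{cases}\sign(u_i)&|u_i|>t~,\\ 0&|u_i|\leq t~.\end{cases}
\]

\begin{lemma}\label{lem:threshold}
For all $u\in\reals^k$ and $y\in\Y$,
\[
L(u,y)\geq\int_0^1\ellabs(\rho_t(u),y)\,dt~,
\]
with equality if $u\in[-1,1]^k$.
\end{lemma}
\begin{proof}
Let $z=u\odot y$.
Then $\ellabs(\rho_t(u),y)=f_y(\{z<-t\})+f_y(\{z\leq t\})$, and $\{z\leq t\}=\{z<t\}$ for all but finitely many $t$.
Applying Lemma~\ref{lem:integral} and substituting $t\mapsto 1-t$,
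\[
L(u,y)=\int_{-\infty}^1 f_y(\{z<t\})\,dt\geq\int_{-1}^1 f_y(\{z<t\})\,dt=\int_0^1\ellabs(\rho_t(u),y)\,dt~.
\]
If $u\in[-1,1]^k$, the discarded part vanishes, as $\{z<t\}=\emptyset$ for $t\leq -1$.
\end{proof}

\begin{theorem}\label{thm:embedding}
For every collection of polymatroids $\{f_y\}_{y\in\Y}$, the Lov\'asz hinge $L$ embeds $\ellabs$.
\end{theorem}
\begin{proof}
Each $\rho_t$ fixes every $v\in\V$, so $L(v,y)=\ellabs(v,y)$ by Lemma~\ref{lem:threshold}.
Taking expectations in the same lemma gives $L(u;p)\geq\min_{v\in\V}\ellabs(v;p)$ for all $u$.
Thus $L(\cdot;p)$ and $\ellabs(\cdot;p)$ agree on $\V$ and have the same minimum value, so they have the same minimizers in $\V$.
\end{proof}

Subtracting this common minimum value from the expectation of Lemma~\ref{lem:threshold} gives
\begin{equation}\label{eq:regret}
\Reg_L(u;p)\geq\int_0^1\Reg_{\ellabs}(\rho_t(u);p)\,dt~,
\end{equation}
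which we will use in \S~\ref{sec:link}.

\section{Inconsistency from opposite labels}\label{sec:inconsistency}

We now return to the intended target $\ell$.
For $y\in\Y$, let $p^y$ be the uniform distribution on $\{y,-y\}$.

\subsection{The symmetric case}\label{sec:symmetric}

\begin{theorem}\label{thm:main}
Let $f_y=f$ for all $y$.
If $(L,\psi)$ is calibrated for $\ell$ for some link $\psi:\reals^k\to\Y$, then $f$ is modular.
Conversely, if $f$ is modular, then $(L,\signstar)$ is calibrated for $\ell$.
\end{theorem}
\begin{proof}
Suppose $(L,\psi)$ is calibrated.
Since $L(u,-y)=L(-u,y)$, the convex function $L(\cdot;p^y)$ is even, so it is minimized at $0$.
Hence $r=\psi(0)$ minimizes $\ell(\cdot;p^y)$ for every $y\in\Y$.
Given $S\subseteq[k]$, let $y$ be the label that differs from $r$ exactly on $S$.
Then
\[
f(S)+f(S^c)=2\ell(r;p^y)\leq 2\ell(y;p^y)=f([k])~.
\]
Submodularity gives the reverse inequality, so $-f(S)=f(S^c)-f([k])$ for all $S$.
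The right side is submodular in $S$.
Thus $f$ and $-f$ are both submodular, and $f$ is modular.

The converse is the usual bound for hinge loss \citep{zhang2004,bjm2006}, applied in each coordinate; see also \citet{gao2011}.
Let $f(S)=\sum_{i\in S}w_i$, so that $L(u,y)=\sum_iw_i(1-u_iy_i)_+$, and let $m=\E_{Y\sim p}Y$.
We have $\E(1-u_iY_i)_+\geq 1-\bar u_im_i$, with equality for $|u_i|\leq 1$, so the minimum over $u_i$ is $1-|m_i|$.
Also $\ell(r;p)=\sum_iw_i(1-r_im_i)/2$ for $r\in\Y$.
Therefore
\begin{equation}\label{eq:modular}
\Reg_L(u;p)\geq\sum_{i\in[k]}w_i\bigl(|m_i|-\bar u_im_i\bigr)~,
\qquad
\Reg_\ell(r;p)=\sum_{i:\,r_im_i<0}w_i|m_i|~,
\end{equation}
where all terms are nonnegative.
For $r=\signstar(u)$, the inequality $r_im_i<0$ implies $\bar u_im_i\leq 0$.
So $\Reg_\ell(\signstar(u);p)\leq\Reg_L(u;p)$, which gives calibration.
\end{proof}

For modular $f$, the sign link is not the only calibrated one; Proposition~\ref{prop:all-links} describes them all.

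\subsection{The non-symmetric case}\label{sec:nonsymmetric}

When $f_y$ depends on $y$, \citet{ffn2025} exclude degenerate collections by the following condition.
Here $\chi_S\in\Y$ equals $1$ on $S$ and $-1$ elsewhere.

\begin{condition}\label{cond}
Every $y\in\Y$ and $S\subseteq[k]$ satisfy $f_y([k])>0$ and
\begin{equation}\label{eq:cond}
f_y(S)+f_{-y}(S^c)\geq f_y([k])~.
\end{equation}
Equality in eq.~\eqref{eq:cond} is allowed only if $S\in\{\emptyset,[k]\}$ or $y\in\{\ones,-\ones,-\chi_S\}$.
\end{condition}

The function $L(\cdot;p^y)$ need no longer be even, but eq.~\eqref{eq:cond} keeps the origin optimal.

\begin{theorem}\label{thm:nonsymmetric}
If $k\geq 2$ and Condition~\ref{cond} holds, then $(L,\signstar)$ is not calibrated for $\ell$.
\end{theorem}
\begin{proof}
Fix $S\notin\{\emptyset,[k]\}$, and let $y=\chi_S$ and $c=f_y([k])$.
Applying eq.~\eqref{eq:cond} to the empty set, at both $y$ and $-y$, shows $f_{-y}([k])=c$.
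Hence $\ellabs(0;p^y)=c$.
For any $v\in\V$, writing $z=v\odot y$, two more applications give
\[
2\ellabs(v;p^y)=\bigl[f_y(\{z<0\})+f_{-y}(\{z\geq 0\})\bigr]+\bigl[f_y(\{z\leq 0\})+f_{-y}(\{z>0\})\bigr]\geq 2c~.
\]
By Theorem~\ref{thm:embedding}, the origin minimizes $L(\cdot;p^y)$.
On the other hand, $y\notin\{\ones,-\ones,-\chi_S\}$, so
\[
2\ell(-\ones;p^y)=f_y(S)+f_{-y}(S^c)>c=2\ell(-y;p^y)~.
\]
The points $-t\ones$ with $t>0$ thus link to the suboptimal prediction $-\ones$, while their surrogate regret tends to $0$ as $t\to 0$.
\end{proof}

The motivating example is Jaccard loss, $f_y(S)=|S|/|S\cup\{y>0\}|$ with $0/0=0$.
Here $f_y(S)\geq|S|/k$ and $f_y([k])=1$, which gives eq.~\eqref{eq:cond}.
Equality for $S\notin\{\emptyset,[k]\}$ requires both denominators to be $k$, that is, $y=-\chi_S$.
So Condition~\ref{cond} holds.
For this particular loss, \citet{zhang2026} shows more generally that every calibrated convex surrogate needs at least $2^{k-1}$ dimensions.

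\section{Calibrated links for $\ellabs$}\label{sec:link}

By eq.~\eqref{eq:regret}, it is safe to link $u$ to any value that $\rho_t(u)$ takes on a long interval of thresholds $t$.
Such intervals are the large gaps between the sorted magnitudes of $\bar u$.
The links of \citet{ffn2025} make exactly this kind of choice.

\begin{definition}[Threshold-abstain link]\label{def:link}
Let $\epsilon\in(0,\frac1{2k}]$ and $\tau\in[0,1]$.
For $u\in\reals^k$, let $\pi$ sort $|u|$ in decreasing order, and set $a_0=1+\epsilon$, $a_{k+1}=-\epsilon$, and $a_i=|\bar u_{\pi_i}|$ for $i\in[k]$.
Among the $i\in\{0,\ldots,k\}$ with $a_i-a_{i+1}\geq 2\epsilon$, choose one for which $(a_i+a_{i+1})/2$ is nearest to $\tau$.
Then $\psi^\tau(u)\in\V$ equals $\sign(u)$ on $\{\pi_1,\ldots,\pi_i\}$ and $0$ elsewhere.
\end{definition}

\begin{theorem}\label{thm:link}
The link $\psi^\tau$ is well defined.
For every collection of polymatroids, and all $u$ and $p$,
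\[
\Reg_{\ellabs}(\psi^\tau(u);p)\leq\frac1\epsilon\,\Reg_L(u;p)~.
\]
In particular, $(L,\psi^\tau)$ is calibrated for $\ellabs$.
\end{theorem}
\begin{proof}
The $k+1$ gaps $a_i-a_{i+1}$ sum to $1+2\epsilon\geq 2\epsilon(k+1)$, so one of them is at least $2\epsilon$.
Let $i$ be the chosen index, and let $T=[a_{i+1},a_i)\cap[0,1)$.
The intersection removes length $\epsilon$ if $i\in\{0,k\}$ and nothing otherwise, so $T$ has length at least $\epsilon$.
For $t\in T$ we have $\{|u|>t\}=\{\pi_1,\ldots,\pi_i\}$, and hence $\rho_t(u)=\psi^\tau(u)$.
The integrand in eq.~\eqref{eq:regret} is nonnegative, so restricting the integral to $T$ gives the bound.
\end{proof}

The proof does not use $\tau$, so it covers every rule for choosing among the gaps of length at least $2\epsilon$.
Taking $\epsilon=\frac1{2k}$ gives the constant $2k$.

\section{Tightness from paired labels}\label{sec:tightness}

Pairing labels also identifies the predictions of $\ellabs$ that cannot be removed.
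A polymatroid is \emph{strictly increasing} if $f(S)<f(T)$ for $S\subsetneq T$, and \emph{strictly submodular} if the submodular inequality is strict when neither set contains the other.
A \emph{completion} of $v\in\V$ is a label agreeing with $v$ on its nonzero coordinates.
Let $q^v$ be the uniform distribution on the completions of $v$.

\begin{theorem}\label{thm:tight}
Let $f_y=f$ for all $y$, with $f$ strictly increasing and strictly submodular.
Let $\V_0$ consist of the $v\in\V$ whose number of zeros is different from one.
Then $L$ tightly embeds the restriction of $\ellabs$ to $\V_0$.
\end{theorem}
\begin{proof}
Suppose $v$ has a single zero, at $i$, and let $S=\{v\odot y<0\}$.
Then $\ellabs(v,y)=f(S)+f(S\cup\{i\})$ is the average abstain loss of the two completions of $v$.
So $\V_0$ contains a minimizer of $\ellabs(\cdot;p)$ for every $p$, and the embedding follows from Theorem~\ref{thm:embedding}.

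For tightness, we show that each $v\in\V_0$ is the only minimizer of $\ellabs(\cdot;q^v)$.
Let $A=\{v=0\}$, so that $\ellabs(v;q^v)=f(A)$.
For a completion $y$, let $y'$ be $y$ with its signs flipped on $A$.
Given $x\in\V$, set $M=\{x\odot y\leq 0\}$ and $N=\{x\odot y'<0\}$.
Each element of $A$ lies in exactly one of $M$ and $N$, so
\begin{equation}\label{eq:pair}
f(M)+f(N)\geq f(M\cup N)\geq f(A)~.
\end{equation}
Since $y$ and $y'$ have the same law under $q^v$, the left side has mean $\ellabs(x;q^v)$.
Hence $v$ is optimal, and any optimal $x$ gives equality throughout eq.~\eqref{eq:pair} for every completion $y$.
As $f$ is strictly increasing, $M$ and $N$ then partition $A$; in particular, $x=v$ outside $A$.
As $f$ is strictly submodular, one of $M$ and $N$ is empty.
If $x_i\neq 0$ for some $i\in A$, pick $j\in A\setminus\{i\}$ and a completion with $y_i=x_i$ and $x_jy_j\leq 0$.
Then $i\in N$ and $j\in M$, a contradiction.
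So $x=v$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach(2013)]{bach2013}
F.~Bach.
Learning with submodular functions: A convex optimization perspective.
\emph{Foundations and Trends in Machine Learning}, 6(2--3), 2013.

\bibitem[Bartlett et~al.(2006)]{bjm2006}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101(473):138--156, 2006.

\bibitem[Finocchiaro et~al.(2019)]{ffw2019}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
An embedding framework for consistent polyhedral surrogates.
In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1907.07330.

\bibitem[Finocchiaro et~al.(2022)]{ffn2022}
J.~Finocchiaro, R.~Frongillo, and E.~Nueve.
The structured abstain problem and the Lov\'asz hinge.
In \emph{Conference on Learning Theory}, PMLR 178:3718--3740, 2022.

\bibitem[Finocchiaro et~al.(2024)]{ffw2024}
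J.~Finocchiaro, R.~Frongillo, and B.~Waggoner.
An embedding framework for the design and analysis of consistent polyhedral surrogates.
\emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2206.14707.

\bibitem[Finocchiaro et~al.(2025)]{ffn2025}
J.~Finocchiaro, R.~Frongillo, and E.~Nueve.
Structured prediction with abstention via the Lov\'asz hinge.
arXiv:2505.06446, 2025.

\bibitem[Frongillo and Waggoner(2021)]{fw2021}
R.~Frongillo and B.~Waggoner.
Surrogate regret bounds for polyhedral losses.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2110.14031.

\bibitem[Gao and Zhou(2011)]{gao2011}
W.~Gao and Z.-H. Zhou.
On the consistency of multi-label learning.
In \emph{Conference on Learning Theory}, 2011.

\bibitem[Lov\'asz(1983)]{lovasz1983}
L.~Lov\'asz.
Submodular functions and convexity.
In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

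\bibitem[Qi(1988)]{qi1988}
L.~Qi.
Directed submodularity, ditroids and directed submodular flows.
\emph{Mathematical Programming}, 42:579--599, 1988.

\bibitem[Ramaswamy and Agarwal(2016)]{ra2016}
H.~G. Ramaswamy and S.~Agarwal.
Convex calibration dimension for multiclass loss matrices.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Ramaswamy et~al.(2018)]{rta2018}
H.~G. Ramaswamy, A.~Tewari, and S.~Agarwal.
Consistent algorithms for multiclass classification with an abstain option.
\emph{Electronic Journal of Statistics}, 12(1):530--554, 2018.

\bibitem[Yu and Blaschko(2015)]{yu2015}
J.~Yu and M.~B. Blaschko.
Learning submodular losses with the Lov\'asz hinge.
In \emph{International Conference on Machine Learning}, PMLR 37:1623--1631, 2015.

\bibitem[M.~Zhang(2026)]{zhang2026}
M.~Zhang.
Exponential convex calibration dimension for the multi-label Jaccard measure.
arXiv:2608.13549, 2026.

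\bibitem[T.~Zhang(2004)]{zhang2004}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex risk minimization.
\emph{Annals of Statistics}, 32(1):56--85, 2004.

\end{thebibliography}

\appendix

\section{Two details in the original statements}\label{app:wording}

None of the proofs above depends on this appendix.

\subsection{Links for modular functions}

As printed, Theorem 16 of \citet{ffn2025} lists $\psi=\signstar$ among the necessary conditions for consistency.
Their proof, and the discussion before it, concern the statement in Theorem~\ref{thm:main}.
The link is in fact not unique, and the exact condition is as follows.

\begin{proposition}\label{prop:all-links}
Let $f_y(S)=f(S)=\sum_{i\in S}w_i$ for all $y$.
Then $(L,\psi)$ is calibrated for $\ell$ if and only if there is $\delta\in(0,1)$ such that $\psi(u)_i=\sign(u_i)$ whenever $w_i>0$ and $|u_i|>1-\delta$.
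\end{proposition}
\begin{proof}
Suppose such a $\delta$ exists.
In eq.~\eqref{eq:modular}, if $w_i>0$ and $\psi(u)_im_i<0$, then $\bar u_im_i\leq(1-\delta)|m_i|$.
Hence $\Reg_L(u;p)\geq\delta\,\Reg_\ell(\psi(u);p)$, which gives calibration.

Now suppose $(L,\psi)$ is calibrated.
As $\V$ is finite, there is $\gamma>0$ such that $\Reg_L(u;q^v)<\gamma$ implies $\psi(u)\in\prop{\ell}(q^v)$, for all $u$ and all $v\in\V$.
Choose $\delta\in(0,1)$ with $\delta f([k])<\gamma$.
Given $u$, let $v=\rho_{1-\delta}(u)$.
Coordinate $i$ contributes $0$ to $\Reg_L(u;q^v)$ if $v_i=0$, and $w_i(1-|u_i|)_+\leq\delta w_i$ otherwise.
So $\psi(u)\in\prop{\ell}(q^v)$.
Since $q^v$ has mean $v$, eq.~\eqref{eq:modular} gives $\psi(u)_i=v_i$ whenever $w_i>0$ and $v_i\neq 0$.
\end{proof}

\subsection{Clipping in the threshold-abstain link}

Definition~\ref{def:link} measures gaps in $|\bar u|$, whereas Definition 25 of \citet{ffn2025} writes $|u|$.
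The two agree on $[-1,1]^k$.
Their calibration proof goes through a link envelope defined in terms of $\bar u$, and the clipping is necessary.
To see this, take $k=2$, $\epsilon=\frac14$, $\tau=1$, $f(S)=|S|$, and $u=(\frac32,1)$.
Without clipping, the admissible indices are $1$ and $2$, with midpoints $\frac54$ and $\frac38$, so $u$ would link to $(1,0)$.
For the point mass on $y=(1,1)$, however, $L(u,y)=0$, while $\ellabs((1,0),y)=1>0=\ellabs(y,y)$.

\end{document}
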